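# Conditionally Tight Space Bounds for Optimal Hazing in Symmetric Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

When partners in a repeated game can leave and start over anonymously, cooperation can be protected by a costly initial *hazing period*. For symmetric games and strategies with patient players, Berker and Conitzer compute the least sufficient hazing with a table of $H$ entries, where $H$ is the smaller of the required hazing and the largest one-round cost. They approximate it within $1+\varepsilon$ using a table of order $1/\varepsilon^2$ entries. We show that both tables can be shrunk to about their square roots, and conditionally no further. For every fixed $\delta>0$, and up to logarithmic factors, space $H^{1/2+\delta}$ suffices for an exact pseudo-polynomial time algorithm, and space $(1/\varepsilon)^{1+\delta}$ suffices for a fully polynomial-time approximation scheme. Exponents below $1/2$ and $1$, respectively, are impossible unless reachability in $N$-vertex directed graphs can be decided in polynomial time and space $N^{1-\Omega(1)}$. The lower bounds come from games whose optimal hazing periods trace the paths of an arbitrary graph. These games also show, unconditionally, that the unary problem is NL-complete. The bounds for exact algorithms carry over to minimizing tardy processing time on one machine.

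## 1 Introduction

An agent who can always find a fresh partner has little to fear from retaliation. What she may fear is having to build up a relationship again. Take the symmetric game in Table 1.

| | $D$ | $A$ | $C$ |
|---|---|---|---|
| $D$ | 5, 5 | 18, 0 | 22, 0 |
| $A$ | 0, 18 | 8, 8 | 0, 0 |
| $C$ | 0, 22 | 0, 0 | 12, 12 |

*Table 1: A game in which cooperation on $C$ requires hazing.*

The players would like to repeat $C$ forever, but a defector gains $22-12=10$. Patient players resist this only if the opening rounds of a new relationship cost more than 10. Relative to $C$, a round of $D$ costs 7 and a round of $A$ costs 4, so the plan $(D,A,C,C,\ldots)$ costs 11. The order matters: defecting against $A$ pays $18-12=6$ more than $C$ does, so $A$ becomes safe only after the players have sunk more than 6. If the payoff 18 were 19, the cheapest stable plan would be $(D,D,C,C,\ldots)$, at a cost of 14.

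Berker and Conitzer [2024] call the problem of finding the cheapest stable plan OptRep. It is the Unbounded Subset-Sum Problem (USSP) with one extra rule: each number is unlocked only when the running total passes its threshold. They adapt knapsack techniques to this rule, obtaining a dynamic program and a fully polynomial-time approximation scheme (FPTAS), and they reduce the memory of the dynamic program. They also raise the possibility of reducing OptRep to USSP.

For USSP, a pseudo-polynomial time algorithm needs no table at all, since logarithmic space suffices [Elberfeld *et al.*, 2010; Kane, 2010]. Thresholds look like a mild addition, as they bound the running total from one side only and an unlocked action stays unlocked. How much memory do they really cost?

Table 2 gives our answer. The lower bounds assume that directed reachability has no polynomial-time algorithm using space $N^{1-\Omega(1)}$ (Hypothesis 1). The upper bounds are unconditional, but the degree of their running time grows as $\delta$ shrinks.

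| Task | Berker and Conitzer | Sufficient | Impossible under Hypothesis 1 |
|---|---|---|---|
| Exact value, pseudo-polynomial time | $H$ | $H^{1/2+\delta}$ | $H^{1/2-\delta}$ |
| FPTAS | $(1/\varepsilon)^2$ | $(1/\varepsilon)^{1+\delta}$ | $(1/\varepsilon)^{1-\delta}$ |

*Table 2: Space for OptRep, up to logarithmic factors, for any small fixed $\delta>0$.*

### 1.1 Related Work

The best space bounds we know of for OptRep are those of Berker and Conitzer [2024, Theorem 3 and Algorithm 3]. Fleischmann *et al.* [2025] extend the model to asymmetric play and handle welfare-maximizing goals with a two-dimensional table. Neither paper gives a space lower bound.

Jenner [1995] showed that several other extensions of unary knapsack are NL-complete. The closest relative of OptRep is the scheduling problem $1\|\sum p_jU_j$, which is subset sum with upper bounds on prefix sums. Its classical dynamic program [Lawler and Moore, 1969] has been accelerated repeatedly [Bringmann *et al.*, 2020; Fischer and Wennmann, 2024; Jansen *et al.*, 2026]. These algorithms use space at least linear in the time horizon.

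For directed reachability, the best known polynomial-time algorithm uses space $N/2^{\Theta(\sqrt{\log N})}$ [Barnes *et al.*, 1998]. This is essentially optimal in a restricted model [Edmonds *et al.*, 1999]. Achieving $N^{1-\Omega(1)}$ has been open for decades and has been conjectured impossible; see Cook and Pyne [2025] and Chmel *et al.* [2026] for recent discussions.

We borrow several tools. Forcing many equalities with one convex function goes back to Behrend [1946], and is used in reductions by Abboud *et al.* [2014]. Recursing on path length is due to Savitch [1970]. Extracting one coefficient of a generating polynomial in small space is due to Lokshtanov and Nederlof [2010] and Kane [2010]. Bringmann *et al.* [2020] summarize a group of jobs by an extreme feasible starting time for each total. Refining estimates scale by scale is familiar from min-plus products [Chi *et al.*, 2022]. Our contributions are the embedding of graphs using one-sided thresholds (Lemma 1) and the counting argument that yields the square root (Lemma 2).

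### 1.2 Overview

Section 2 fixes the problem and the model of computation. Section 3 constructs the hard games and derives NL-completeness and both lower bounds. Section 4 gives the matching algorithms and the application to scheduling. Section 5 lists open questions. Two routine proofs appear in Appendix A.

## 2 Preliminaries

### 2.1 Problem Instance

Consider a symmetric two-player game with integer payoffs. Let $p^{(j)}$ be the payoff when both players use action $j$, and let $p^{*(j)}$ be the best payoff from a different action against $j$. The goal action has the largest cooperative payoff, $p_\Omega$. Action $j$ has *hazing cost* $h^{(j)}=p_\Omega-p^{(j)}$ and *threshold* $t^{(j)}=p^{*(j)}-p_\Omega$. The threshold of the goal action is $\Delta$, which we assume is positive.

A plan that ends by repeating the goal action is stable for all discount factors close to 1 exactly when, in every round, the hazing accumulated earlier exceeds the current action's threshold [Berker and Conitzer, 2024, Proposition 3].

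We therefore call action $j$ *legal at* $x\in\mathbb Z$ if $x>t^{(j)}$. Playing it leads to $x+h^{(j)}$. We write $x\leadsto y$ if a possibly empty sequence of legal actions leads from $x$ to $y$.

**Definition 1 (OptRep).** Given $n$ actions with integer costs $h^{(j)}\ge1$ and integer thresholds $t^{(j)}$, and an integer $\Delta\ge1$, find a sequence attaining
$$\mathrm{OPT}=\min\{y>\Delta:0\leadsto y\},$$
or report that none exists. The decision version asks whether OPT is at most a given bound.

We write $H=\min\{\Delta,\max_jh^{(j)}\}$. We will often use *monotonicity*: a sequence that is legal from $x$ is legal from every $x'\ge x$.

### 2.2 Working Memory

Algorithms are deterministic, with read-only input and write-only output. Space is the number of bits of working memory. Let $\lambda=\log_2(2+n+m)$, where $m$ is the largest absolute value in the input. The notation $O^*(\cdot)$ hides factors polynomial in $\lambda$. *Pseudo-polynomial time* means time polynomial in the input length and $\Delta$. An FPTAS outputs a feasible sequence, with repetitions written as counts, together with its total, which must be at most $(1+\varepsilon)\mathrm{OPT}$.

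**Hypothesis 1.** There is no $\delta>0$ for which reachability in $N$-vertex directed graphs can be decided in polynomial time and space $O(N^{1-\delta})$ simultaneously.

Some assumption is needed with current knowledge. Unary OptRep lies in $\mathsf{NL}$, so an unconditional superlogarithmic space bound for it would separate $\mathsf L$ from $\mathsf{NL}$.

## 3 Lower Bounds

We would like the running total to name a vertex of a graph, and each action to traverse an edge. A threshold prevents an action from being played too early, but nothing prevents it from being played too late, from the wrong vertex. We therefore place the vertices on a convex curve. A late action falls short of the curve, and no later action can make up the shortfall.

**Lemma 1.** *Given a directed graph on $\{0,\ldots,N-1\}$, a vertex $v^*$, and $1\le L\le N$, one can construct in space $O(\log N)$ an OptRep instance, induced by a symmetric game, with the following properties.*

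1. *All its numbers have absolute value at most $8L^3N^2$.*
2. *If the distance from $0$ to $v^*$ is at most $L$, then $\mathrm{OPT}=\Delta+1$.*
3. *Otherwise, $\left(1+\frac1{4LN}\right)(\Delta+1)<\mathrm{OPT}<\infty$.*

*Proof.* An *arc* is a pair of integers $(iN+u,\,(i+1)N+v)$, where $0\le i<L$ and either $u=v$ or $(u,v)$ is an edge. Let $T=LN+v^*$, so that $T<2LN$. The distance from $0$ to $v^*$ is at most $L$ exactly when a path of arcs leads from $0$ to $T$.

For integers $c\ge0$, define
$$\varphi(c)=\sum_{y=0}^{c-1}\lfloor y/N\rfloor,\qquad \psi(c)=Mc+\varphi(c),\qquad\text{where }M=2LT.$$
Then $\psi$ is strictly increasing and $\varphi(T)\le LT=M/2$.

For each arc $(a,b)$, create an action with cost $\psi(b)-\psi(a)$ and threshold $\psi(a)-1$. Add a *fallback* action with cost $M(T+1)$ and threshold $-1$. Set $\Delta=\psi(T)-1$. The fallback alone is feasible. Every number has absolute value at most $M(T+1)\le8L^3N^2$ and is computable in space $O(\log N)$.

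To obtain a game, add a goal action that pays 0 against itself. Every other action pays minus its cost against itself. The fallback pays $\Delta$ against the goal, and against each arc action it pays that action's threshold. All remaining payoffs are $-1$. Since all thresholds are at least $-1$, this game induces the instance above.

For an arc $(a,b)$ and an integer $c\ge a$, we have
$$\psi(c+b-a)-\psi(c)\ \ge\ \psi(b)-\psi(a),\quad\text{with equality only if }c=a.\tag{1}$$
Indeed, the left side minus the right side equals
$$\sum_{r=0}^{c-a-1}\left(\left\lfloor\frac{b+r}N\right\rfloor-\left\lfloor\frac{a+r}N\right\rfloor\right).$$
Every term is nonnegative because $b>a$, and the term with $r=0$ equals 1.

Now take any sequence of arc actions $(a_1,b_1),(a_2,b_2),\ldots$ that is legal from 0. Let $x_k$ be its total after $k$ actions, and let $c_k=\sum_{r\le k}(b_r-a_r)$. We claim that
$$Mc_k\le x_k\le\psi(c_k),\tag{2}$$
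and that $x_k=\psi(c_k)$ only if the first $k$ arcs form a path from $0$ to $c_k$.

The left inequality holds because $\varphi$ is nondecreasing. We prove the rest by induction, the case $k=0$ being trivial. If the next action $(a,b)$ is legal, then $\psi(a)\le x_k\le\psi(c_k)$, so $c_k\ge a$. By (1),
$$x_{k+1}\le\psi(c_k)+\psi(b)-\psi(a)\le\psi(c_{k+1}).$$
Equality throughout requires both $x_k=\psi(c_k)$ and $c_k=a$, in which case the new arc extends a path. This proves the claim.

A path from $0$ to $T$ gives a legal sequence of total $\psi(T)=\Delta+1$, which proves part 2.

Suppose there is no such path. A feasible sequence of $k$ arc actions has $x_k\ge\psi(T)$, so $c_k\ge T$ by (2). If $c_k=T$, then equality holds on the right of (2) and the arcs form a path. Hence $c_k\ge T+1$ and $x_k\ge M(T+1)$. Any sequence using the fallback also costs at least $M(T+1)$. Therefore
$$\frac{\mathrm{OPT}}{\Delta+1}\ge\frac{T+1}{T+1/2}=1+\frac1{2T+1}>1+\frac1{4LN}.\qquad\square$$

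**Theorem 1.** *With numbers written in unary, the decision version of OptRep is $\mathsf{NL}$-complete under logspace reductions.*

*Proof.* For membership, guess the actions one at a time, storing only the running total. For hardness, apply Lemma 1 with $L=N$ to directed reachability, which is $\mathsf{NL}$-complete. $\square$

Unary subset sum is in $\mathsf L$ [Elberfeld *et al.*, 2010; Kane, 2010]. So is unary USSP, by making enough copies of each item. This limits the reductions that Berker and Conitzer asked about.

**Corollary 1.** *Unless $\mathsf L=\mathsf{NL}$, there is no logspace reduction from unary OptRep to unary USSP.*

To obtain sharp exponents, we apply Lemma 1 only to short paths.

**Theorem 2.** *Fix $\alpha,\delta>0$.*

*(a) If the decision version of OptRep can be solved in pseudo-polynomial time and space $O^*(\Delta^\alpha)$, then directed reachability can be decided in polynomial time and space $O(N^{2\alpha+\delta})$.*

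*(b) If OptRep has an FPTAS using space $O^*((1/\varepsilon)^\alpha)$, then directed reachability can be decided in polynomial time and space $O(N^{\alpha+\delta})$.*

*Under Hypothesis 1, therefore, $\alpha\ge1/2$ in (a) and $\alpha\ge1$ in (b).*

*Proof.* Fix a large integer $q$ and let $L=\lceil N^{1/q}\rceil$. Let $G_r$ have an edge $(u,v)$ whenever the distance from $u$ to $v$ in the input graph is at most $L^r$. Edges of $G_0$ can be read from the input, and reachability is a single edge query in $G_q$.

An edge query in $G_{r+1}$ asks whether a distance in $G_r$ is at most $L$. To answer it, rename the source as 0 and run the assumed algorithm on the instance that Lemma 1 builds from $G_r$. In case (a), test whether $\mathrm{OPT}\le\Delta+1$. In case (b), set $\varepsilon=1/(4LN)$ and test whether the reported total is at most $(1+\varepsilon)(\Delta+1)$. Both tests are correct by Lemma 1.

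We never store the instance. Whenever the algorithm reads one of its bits, we recompute that bit using $O(\log N)$ space and polynomially many edge queries in $G_r$.

The recursion has constant depth $q$, so the time is polynomial. Up to factors polylogarithmic in $N$, each level uses space $(L^3N^2)^\alpha$ in case (a) and $(LN)^\alpha$ in case (b). Taking $q>3\alpha/\delta$ gives the stated bounds. $\square$

Since $H\le\Delta$, part (a) also applies to space $O^*(H^\alpha)$.

## 4 Matching Algorithms

### 4.1 Exact Solutions

Lemma 1 spends about $N^2$ hazing totals to represent $N$ vertices. A more economical embedding might be expected to show that the full table is necessary. We show instead that the exponent $1/2$ can be approached.

The reason is monotonicity. Each amount of additional hazing is attainable from all starting totals above some cutoff, and from none below it. Once the cutoffs are known approximately, each amount is in doubt at only a few starting totals. Consequently, few starting totals have many amounts in doubt. We can afford to store those few, and from any other total we can afford to search through all the doubtful amounts.

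We first carry this out for a bounded number of stages.

**Definition 2 (Layered instance).** A layered instance of length $\ell\ge1$ and width $W\ge2$ consists of predicates $r_1,\ldots,r_\ell$. Each $r_a(x,d)$ takes $x\in\mathbb Z$ and $d\in\{0,\ldots,W-1\}$, and $r_a(x,d)$ implies $r_a(x+1,d)$. A *route* from $(i,x_i)$ to $(j,x_j)$ is a sequence of integers $x_i,\ldots,x_j$ such that, for all $i<a\le j$, we have $0\le x_a-x_{a-1}<W$ and $r_a(x_{a-1},x_a-x_{a-1})$ holds.

**Lemma 2.** *Fix an integer $q\ge1$. Given oracle access to a layered instance and $0\le D<\ell W$, one can decide whether there is a route from $(0,0)$ to $(\ell,D)$ in time polynomial in $\ell W$ and space $O(\ell^2W^{1/2+1/q}\log(\ell W))$. All oracle queries involve integers of magnitude polynomial in $\ell W$.*

*Proof.* Let $R=\ell W$ and $Q=\lceil W^{1/q}\rceil$. For $0\le i<j\le\ell$ and $0\le D<R$, define the cutoff
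$$\tau(i,j,D)=\inf\{x:\text{there is a route from }(i,x)\text{ to }(j,x+D)\},$$
which may be $\pm\infty$. By monotonicity, such a route exists exactly when $x\ge\tau(i,j,D)$.

A *test with error $E$* is a deterministic procedure that takes $(i,j,x,D)$ and

- rejects if $x<\tau(i,j,D)$;
- accepts if $x\ge\tau(i,j,D)+E$.

It may answer either way in between. For each *block size* $B=Q^q,Q^{q-1},\ldots,1$, we construct a test with error $E=\ell(B-1)$. The last one is exact. Each test after the first calls the *previous test*, whose error is $E'=\ell(QB-1)\ge E$.

*(a) The rounded graph.* Fix $B$ and a query $(i,j,x,D)$. A *move* is a triple $(a,b,d)$ with $i\le a<b\le j$ and $0\le d<R$. It is *certified at* an integer $c$ if either

- $b=a+1$, $d<W$, and $r_b(x+c,d)$ holds; or
- there is a previous test and it accepts $(a,b,x+c,d)$.

In both cases,
$$\tau(a,b,d)\le x+c.\tag{3}$$

A *node* is a pair $(a,c)$ with $i\le a\le j$, where $c$ is a multiple of $B$ in $[0,R)$. Each move $(a,b,d)$ certified at $c$ gives one edge of *weight* $d$ from $(a,c)$ to $(b,c+B\lfloor d/B\rfloor)$, provided the latter is a node. Thus positions are rounded down, while weights stay exact.

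**Claim 1.** *If a walk from $(i,0)$ to $(a,c)$ has weight $w$, then $c\le w<R$, and there is a route from $(i,x)$ to $(a,x+w)$.*

This follows by induction on the walk. Rounding down preserves $c\le w$. By (3), the next move $(a,b,d)$ satisfies $\tau(a,b,d)\le x+c\le x+w$, so it extends the route. Every route advances by less than $R$.

For a set $S$ of nodes, an *$S$-walk* is a walk from $(i,0)$ whose nodes, except possibly the last, lie in $S$. The next claim applies Kane's method and is proved in Appendix A.1.

**Claim 2.** *Given $S$, a node $\nu$, and $0\le w<R$, one can decide whether an $S$-walk of weight $w$ ends at $\nu$. This takes time and certification queries polynomial in $R$, and space $O((|S|+1)\log R)$.*

*(b) The first test.* When $B=Q^q\ge W$, take $S=\{(a,0):i\le a\le j\}$. Accept if an $S$-walk of weight $D$ ends at $(j,0)$. By Claim 1, acceptance implies $x\ge\tau(i,j,D)$.

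Conversely, suppose a route of total $D$ starts at $(i,x-E)$ and ends in layer $j$. It never rises above $x$, because $\ell(W-1)\le E$. All its steps are therefore certified at 0, and the test accepts.

*(c) Refining a test.* Now let $B<Q^q$. For a node $(a,c)$, let $U(a,c)$ be the set of pairs $(b,d)$ for which $(a,b,d)$ is a move and the previous test
$$\text{accepts }(a,b,x+c+E',d)\quad\text{but rejects }(a,b,x+c-2E',d).$$
These are the doubtful amounts. The guarantees of the previous test give
$$x+c-2E'<\tau(a,b,d)\le x+c\ \Longrightarrow\ (b,d)\in U(a,c),\tag{4}$$
$$(b,d)\in U(a,c)\ \Longrightarrow\ x+c-3E'<\tau(a,b,d)\le x+c+E'.\tag{5}$$
Let $K=\lceil2\ell^2\sqrt{QW}\,\rceil$. A node $\nu$ is *heavy* if $|U(\nu)|>K$, and *light* otherwise.

**Claim 3.** *There are at most $K$ heavy nodes.*

To see this, fix a move $(a,b,d)$. By (5), the values $c$ with $(b,d)\in U(a,c)$ lie in an interval of length $4E'<4\ell QB$. They are multiples of $B$, so there are at most $4\ell Q$ of them. There are at most $\ell^2R$ moves. Hence
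$$\sum_\nu|U(\nu)|\le4\ell^4QW\le K^2,$$
which proves the claim.

> **Algorithm 1: The refined test on $(i,j,x,D)$**
>
> 1. Compute and store the set $S$ of heavy nodes.
> 2. For every node $(a,c)$ and every $0\le w<R$ such that an $S$-walk of weight $w$ ends at $(a,c)$:
>    - If $(a,w)=(j,D)$, accept.
>    - If $(a,c)$ is light, then for each move $(a,a',d')$ form
>    $$Y=\{(a,w),\,(a',w+d')\}\cup\{(b,w+d):(b,d)\in U(a,c)\}.$$
>    Join $(b,y)\in Y$ to $(b',y')\in Y$ whenever $(b,b',y'-y)$ is a move certified at $y$. Accept if this directed graph contains a path from $(a,w)$ to $(j,D)$.
> 3. Reject.

*(d) Correctness.* Suppose Algorithm 1 accepts. Claim 1 gives a route from $(i,x)$ to $(a,x+w)$. By (3), any path found in $Y$ extends this route to $(j,x+D)$. Thus $x\ge\tau(i,j,D)$.

Conversely, suppose $x\ge\tau(i,j,D)+E$. Fix a route whose position in layer $a$ is $x-E+w_a$, where $w_i=0$ and $w_j=D$. Call a pair of layers $a<b$ *loose* if
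$$\tau(a,b,w_b-w_a)+E'\le x-E+w_a.$$

We shortcut the route greedily. Set $a_0=i$. While $a_k<j$, let $a_{k+1}$ be the largest $b\le j$ such that $b=a_k+1$ or $(a_k,b)$ is loose. Suppose this ends with $a_s=j$, and write $y_k=w_{a_k}$. Two facts follow.

1. The move $(a_k,a_{k+1},y_{k+1}-y_k)$ is certified at every integer $c\ge y_k-E$. For a single step this is monotonicity, and for a loose pair it is the guarantee of the previous test.
2. For every $b>a_{k+1}$,
$$x-E+y_k-E'<\tau(a_k,b,w_b-y_k)\le x-E+y_k.$$
The left inequality says that $(a_k,b)$ is not loose. The route itself witnesses the right inequality.

Set $c_0=0$ and $c_{k+1}=c_k+B\lfloor(y_{k+1}-y_k)/B\rfloor$. There are at most $\ell$ roundings and each loses at most $B-1$, so
$$y_k-E\le c_k\le y_k.\tag{6}$$
By the first fact, the nodes $(a_k,c_k)$ form a walk whose first $k$ edges have weight $y_k$. By the second fact, (6), and $E\le E'$, condition (4) applies and gives
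$$(b,w_b-y_k)\in U(a_k,c_k)\quad\text{for all }a_{k+1}<b\le j.\tag{7}$$

Let $k$ be the first index such that $k=s$ or $(a_k,c_k)$ is light. The walk up to this node is an $S$-walk, so Algorithm 1 considers the node with $w=y_k$. If $k=s$, it accepts. Otherwise, consider the iteration for the move $(a_k,a_{k+1},y_{k+1}-y_k)$. By (7), the set $Y$ contains all of $(a_k,y_k),\ldots,(a_s,y_s)$. By the first fact these points form a path, so the algorithm accepts.

*(e) Time and space.* Heaviness can be checked by counting. Each test stores $S$, one set $Y$ of at most $K+2$ points, a search of $Y$, and the workspace of Claim 2. Edges are recomputed when needed. This takes $O(K\log R)$ bits, and $K=O(\ell^2W^{1/2+1/q})$.

Each test makes polynomially many calls to the previous one, and there are only $q+1$ tests. The total time is therefore polynomial in $R$, and the total space is $O(K\log R)$. Each call shifts $x$ by $O(R+E')$, where $E'\le\ell Q^q\le2^qR$, so all queried integers have polynomial magnitude. $\square$

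Hazing periods can be long, and $\Delta$ can be much larger than $H$. One recursion handles both difficulties.

**Theorem 3.** *For every fixed $\delta>0$, OptRep can be solved in pseudo-polynomial time and space $O^*(H^{1/2+\delta})$.*

*Proof.* Fix an integer $q\ge3/\delta$ and let $L=\lceil(H+1)^{1/q}\rceil\ge2$. We give a procedure $\mathrm{Reach}(x,D)$ that decides whether $x\leadsto x+D$, for $x\in\mathbb Z$ and $0\le D\le\Delta$. Every action in such a sequence costs at most $H$. If $D=0$, the procedure accepts.

*(a) Correctness.* For $D>0$, let
$$I=\{e\in\mathbb Z:e\ge0,\ D/L-2H<e<D/L\}.$$
This is a nonempty interval of at most $2H$ integers. We claim that a legal sequence of total $D$ splits into $L$ pieces, each consisting of a stretch with total in $I$ followed by at most one action.

For $0\le r\le L$, let $z_r$ be the first partial sum that is at least $rD/L$. Then $z_0=0$, $z_L=D$, and $rD/L\le z_r<rD/L+H$. Piece $r$ runs from $z_{r-1}$ to $z_r$. If it is nonempty, removing its last action leaves a stretch that ends in $[rD/L-H,\,rD/L)$, so the total of that stretch lies in $I$. If it is empty, then $D/L<H$, so $0\in I$. This proves the claim.

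Thus $x\leadsto x+D$ exactly when $x+D$ can be reached in $2L$ alternating stages:

- An odd stage advances from $y$ by any $e\in I$ for which $\mathrm{Reach}(y,e)$ holds.
- An even stage stays at $y$, or plays one action of cost at most $H$ that is legal at $y$.

Both conditions are monotone in $y$. Let $e_0=\min I$, and subtract $x+\lceil a/2\rceil e_0$ from the position after stage $a$. The result is a layered instance with $\ell=2L$, $W=2H$, and target $D-Le_0\in[0,\ell W)$. We solve it by Lemma 2, answering queries about odd stages recursively and queries about even stages by scanning the input.

To find OPT, minimize $y+h^{(j)}$ over all pairs $(y,j)$ such that $0\le y\le\Delta<y+h^{(j)}$, action $j$ is legal at $y$, and $\mathrm{Reach}(0,y)$ holds. If there is no such pair, the instance is infeasible. To print a sequence, start at $x=0$. While $x<y$, print and play a legal action whose cost $h$ satisfies $h\le y-x$ and $\mathrm{Reach}(x+h,y-x-h)$. Finally, print $j$.

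*(b) Time complexity.* Recursive calls have $e<D/L$, so the depth is at most $1+\log_L\Delta$. Since $H<L^q$, each call makes at most $L^C$ recursive calls, for a constant $C$ depending on $q$. One evaluation of Reach therefore causes $O((L\Delta)^C)$ calls. Each does pseudo-polynomial work of its own, and $L\le\Delta+1$.

*(c) Space complexity.* Each level uses $O(L^2H^{1/2+1/q}\log(LH)+\lambda)$ bits, and there are $O(\lambda)$ levels. The total is $O^*(H^{1/2+3/q})$. $\square$

### 4.2 Approximate Solutions

The FPTAS of Berker and Conitzer needs order $1/\varepsilon^2$ cells because rounding errors accumulate over as many as order $1/\varepsilon$ actions. We round only a few times at each level of a recursion, using a unit proportional to the current subproblem.

**Theorem 4.** *For every fixed $\delta>0$, OptRep has an FPTAS using space $O^*((1/\varepsilon)^{1+\delta})$.*

*Proof.* Assume $\varepsilon\le1$. Fix an integer $q>2/\delta$, and set $k=\lceil2(q+1)/\varepsilon\rceil$ and $L=\lceil k^{1/q}\rceil$. Note that $(1+1/k)^{q+1}\le1+\varepsilon$.

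For $r=0,\ldots,q$, we define a procedure $F_r(x,D)$ that returns an integer $e$ with three properties:

1. $x\leadsto x+e$.
2. $e\le(1+1/k)^rD$.
3. $e\ge e'$ whenever $e'\le D$ is the total of a sequence of at most $L^r$ actions that is legal from $x$.

The procedure $F_0$ returns the largest cost at most $D$ among the actions legal at $x$, or 0 if there is none. Every $F_r$ returns 0 when $D=0$. Otherwise, for $r\ge1$, let $u=D/(kL)$ and fill a table indexed by $0\le i\le L$ and $0\le b\le(k+1)L$:
$$Z_0[b]=0,\qquad Z_i[b]=\max_{0\le b'\le b}\Big\{Z_{i-1}[b']+F_{r-1}\big(x+Z_{i-1}[b'],\lfloor(b-b')u\rfloor\big)\Big\}.$$
Return $Z_L[(k+1)L]$.

*(a) Correctness.* By induction, $x\leadsto x+Z_i[b]$ and $Z_i[b]\le(1+1/k)^{r-1}bu$. This gives the first two properties.

For the third, cut the given sequence into $L$ pieces of at most $L^{r-1}$ actions, with totals $e_1,\ldots,e_L$. Since $\sum_i\lceil e_i/u\rceil\le(k+1)L$, we can choose integers $b_i\ge e_i/u$ that sum to $(k+1)L$. Then
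$$Z_i[b_1+\cdots+b_i]\ge e_1+\cdots+e_i$$
by induction on $i$, because piece $i$ remains legal from a higher starting total and $e_i\le\lfloor b_iu\rfloor$.

The FPTAS computes $e=F_q(0,D)$ for $D=0$ and for each $D=\lfloor\Delta(1+s/k)\rfloor$ with $s=0,\ldots,k$. If $e>\Delta$, then $e$ is a candidate. Otherwise, each action legal at $e$ gives a candidate, obtained by repeating that action until the total first exceeds $\Delta$. All candidates are feasible. We return the cheapest, or report infeasibility if there is none.

Take an optimal sequence. If it is a single action, the choice $D=0$ finds it. Otherwise its first action costs at most $\Delta$ and can be repeated, so $\mathrm{OPT}\le2\Delta$.

**Case 1:** Every action in the sequence costs more than $\Delta/k$. Then there are at most $k\le L^q$ actions. Some listed $D$ satisfies $\mathrm{OPT}\le D\le(1+1/k)\mathrm{OPT}$. For this choice, $\mathrm{OPT}\le e\le(1+\varepsilon)\mathrm{OPT}$.

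**Case 2:** Some action in the sequence costs at most $\Delta/k$. The first such action is preceded by fewer than $k$ actions, of total $e'\le\Delta$. For $D=\Delta$ we obtain $e\ge e'$, so this action is legal at $e$. Either $\Delta<e\le(1+1/k)^q\Delta$, or repeating the action gives a candidate of total at most $(1+1/k)\Delta$. Both bounds are at most $(1+\varepsilon)\mathrm{OPT}$.

*(b) Time and space.* The recursion has constant depth and branching polynomial in $k$, so the time is polynomial in the input length and $1/\varepsilon$. Each level stores $O(kL^2)=O((1/\varepsilon)^{1+2/q})$ integers of $O(\lambda+\log k)$ bits. To print the sequence, backtrack through the table and print its $L$ pieces recursively, in order. This uses the same space. $\square$

### 4.3 Scheduling with Due Dates

In $1\|\sum p_jU_j$, jobs have positive integer processing times and due dates. The task is to maximize the total processing time of the jobs that one machine completes on time. Reversing time turns due dates into thresholds, and both lemmas then apply. Appendix A.2 gives the details.

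**Corollary 2.** *Let $d_{\max}$ be the largest due date. For every fixed $\delta>0$, the optimal value of $1\|\sum p_jU_j$ can be computed in time polynomial in the input length and $d_{\max}$, and in space $O^*(d_{\max}^{1/2+\delta})$. Under Hypothesis 1, no exponent below $1/2$ is possible in such time. Unconditionally, the unary decision problem is $\mathsf{NL}$-complete.*

## 5 Future Work

Our algorithms locate the space exponents but are far too slow for practical use. We do not know how much memory is needed to retain the $O(n\Delta)$ running time of the original dynamic program.

The games in Lemma 1 have many actions. Our lower bounds therefore leave room for a pseudo-polynomial time algorithm whose space is polynomial in $n$ and $\lambda$.

With asymmetric play, each player has her own running total [Fleischmann *et al.*, 2025]. The cutoff $\tau$ then becomes a Pareto frontier, and the count in Claim 3 no longer applies as stated. The right space exponent in that setting remains open.

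## References

[Abboud *et al.*, 2014] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *ESA*, 2014.

[Barnes *et al.*, 1998] G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing*, 27(5):1273–1282, 1998.

[Behrend, 1946] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12):331–332, 1946.

[Berker and Conitzer, 2024] R. E. Berker and V. Conitzer. Computing optimal equilibria in repeated games with restarts. In *IJCAI*, 2024. arXiv:2406.00851.

[Bringmann *et al.*, 2020] K. Bringmann, N. Fischer, D. Hermelin, D. Shabtay, and P. Wellnitz. Faster minimization of tardy processing time on a single machine. In *ICALP*, 2020.

[Chi *et al.*, 2022] S. Chi, R. Duan, T. Xie, and T. Zhang. Faster min-plus product for monotone instances. In *STOC*, 2022.

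[Chmel *et al.*, 2026] P. Chmel, A. Dudeja, M. Koucký, I. Mertz, and N. Rajgopal. Frontier space-time algorithms using only full memory. arXiv:2602.21089, 2026.

[Cook and Pyne, 2025] J. Cook and E. Pyne. Efficient catalytic graph algorithms. arXiv:2509.06209, 2025.

[Edmonds *et al.*, 1999] J. Edmonds, C. K. Poon, and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing*, 28(6), 1999.

[Elberfeld *et al.*, 2010] M. Elberfeld, A. Jakoby, and T. Tantau. Logspace versions of the theorems of Bodlaender and Courcelle. In *FOCS*, 2010.

[Fischer and Wennmann, 2024] N. Fischer and L. Wennmann. Minimizing tardy processing time on a single machine in near-linear time. In *ICALP*, 2024.

[Fleischmann *et al.*, 2025] H. Fleischmann, K. Fragkia, and R. E. Berker. Beyond symmetry in repeated games with restarts. arXiv:2505.14847, 2025.

[Jansen *et al.*, 2026] K. Jansen, B. Schumacher, and C. Wambsganz. Compressing the Lawler-Moore dynamic program for weighted tardy jobs. arXiv:2610.41821, 2026.

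[Jenner, 1995] B. Jenner. Knapsack problems for NL. *Information Processing Letters*, 54(3), 1995.

[Kane, 2010] D. M. Kane. Unary subset-sum is in logspace. arXiv:1012.1336, 2010.

[Lawler and Moore, 1969] E. L. Lawler and J. M. Moore. A functional equation and its application to resource allocation and sequencing problems. *Management Science*, 16(1):77–84, 1969.

[Lokshtanov and Nederlof, 2010] D. Lokshtanov and J. Nederlof. Saving space by algebraization. In *STOC*, 2010.

[Savitch, 1970] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

## A Missing Proofs

### A.1 Proof of Claim 2

Let $P(z)=\sum_vn_vz^v$, where $n_v$ counts the $S$-walks of weight $v$ that end at $\nu$. By Claim 1, $P$ has degree less than $R$. A walk is determined by specifying, for each layer after $i$, either that it is skipped or the cumulative weight on arrival. Hence $n_w\le(R+1)^\ell$.

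For a prime $p$ and a residue $z$, we can evaluate $P(z)\bmod p$ while storing one residue for each node of $S\cup\{\nu\}$. Process these nodes by layer. The start node $(i,0)$, if present, receives 1. Every other node receives the sum, over its incoming edges from $S$, of the tail's residue times $z^d$, where $d$ is the weight of the edge.

The sum $\sum_{z=1}^{p-1}z^e$ is congruent to $-1$ modulo $p$ when $p-1$ divides $e$, and to 0 otherwise. For $p>R+1$, it follows that
$$\sum_{z=1}^{p-1}z^{-w}P(z)\equiv-n_w\pmod p.$$
We compute this sum for each of the first $\ell$ primes above $R+1$. Their product exceeds $(R+1)^\ell$, so $n_w>0$ exactly when one of the sums is nonzero. By Chebyshev's estimate these primes are $O(R^2)$, and they can be found by trial division. The stated time and space bounds follow. $\square$

### A.2 Proof of Corollary 2

A set of jobs can be completed on time exactly when it can be completed on time in order of nondecreasing due date, without idling. Read such a schedule backwards, and let the position be minus the current time. A set of total processing time $P$ then becomes a sequence from $-P$ to 0. Jobs are considered in order of nonincreasing due date, with ties broken by index. Job $j$ may be skipped, or taken at any position $y\ge-d_j$, which advances the position by $p_j$. This condition is monotone in $y$. The job of any given rank can be found by counting, in space $O(\lambda)$. In particular, the unary problem is in $\mathsf{NL}$.

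For the upper bound, fix an integer $q\ge3/\delta$, and let $W=d_{\max}+1$ and $L=\lceil W^{1/q}\rceil$. For a range $J$ of consecutive jobs and $0\le D<W$, let $\mathrm{Reach}_J(x,D)$ state that these jobs can advance the position from $x$ to $x+D$. Ranges with at most one job are immediate. Split any larger range into $L$ nearly equal consecutive parts, some possibly empty. Their predicates form a layered instance of length $L$ and width $W$, which we solve by Lemma 2.

The recursion has depth at most $\lceil\log_Ln\rceil$ and branching $L^{O(1)}$. As in Theorem 3, the time is polynomial in the input length and $d_{\max}$, and the space is $O^*(W^{1/2+3/q})$. The optimal value is the largest $P\le d_{\max}$ for which the full range of jobs leads from $-P$ to 0.

For the lower bounds, use the notation of Lemma 1. Create one job for each arc $(a,b)$, with processing time $\psi(b)-\psi(a)$ and due date $\psi(T)-\psi(a)$. No on-time set has total above $\psi(T)$.

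Suppose an on-time set has total exactly $\psi(T)$, and read its schedule backwards. A job completed at time $C\le\psi(T)-\psi(a)$ is then played at running total $\psi(T)-C\ge\psi(a)$. This gives a legal hazing sequence of total $\Delta+1$, so the distance from $0$ to $v^*$ is at most $L$ by Lemma 1. Conversely, a path of arcs from $0$ to $T$ uses each arc at most once, and its reversal is an on-time schedule of total $\psi(T)$.

The scheduling instance therefore decides the same distance question, with $d_{\max}\le8L^3N^2$. The proofs of Theorems 1 and 2(a) now apply unchanged. $\square$
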